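# Sharp Average-Case Measurement Rates in Compressed Sensing, for Every Failure Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Stojanovic used U-statistics to show that about $\mathrm{const}\cdot k\log(n/u)$ random measurements make the standard conditions for $\ell_1$ and LASSO recovery hold on all but an $O(u)$ fraction of the $k$-sparse sign patterns. They conjectured that their constant could be lowered, and they left open two losses of a factor $\sqrt k$.

We determine the exact rate. Let $k\to\infty$ with $k=o(n)$, and let the entries follow any sub-Gaussian law. Almost surely, the sampled matrix has a sharp threshold for these conditions at $2k\log(n/u)$ measurements. This holds for every $u$, from $1/2$ down to the case of no failing pattern, where the threshold becomes $2k^2\log(n/k)$. We also find the threshold for the noisy LASSO and remove both $\sqrt k$ losses. For polynomially small $u$ and $k\le n^{1-\epsilon}$, the failure fraction of the sampled matrix is determined to within a factor $1+o(1)$. For Gaussian entries we also find the rate at every fixed $k$.

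The matrix entries are independent and identically distributed (IID) throughout.

## I. Introduction

In compressed sensing (CS), an $m\times n$ matrix $\Phi$ is usually drawn once and then applied to many signals. A natural measure of its quality is the fraction of sparsity patterns on which it fails. A pattern is a *sign-subset pair* $(\beta,S)$, with $|S|=k$ and $\beta\in\{-1,1\}^S$. Average-case guarantees [4], [5] rest on Fuchs' *small projections* condition [2],

$$|\beta^T\Phi_S^\dagger\phi_j|\le a\quad\text{for all }j\notin S.\tag{1}$$

Lim and Stojanovic [1] bounded the fraction of pairs violating (1) by a U-statistic. For Gaussian or bounded entries, they found that this fraction is $O(u)$ when

$$m\ge \mathrm{const}\cdot k\Big[\log\frac{n-k}{u}+\sqrt{2(k/n)\log(n/k)}\Big].\tag{2}$$

Their constant depends on the entry law and exceeds $47/a^2$, while their simulations suggested $1.8$.

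The sharpest related results concern one fixed signal and a freshly drawn matrix. Wainwright [3] located the Gaussian LASSO threshold at $2k\log(n-k)$; see also [6], and [7] for sparsified Gaussian matrices. Ayaz and Rauhut [8] (see also [9, Ch. 9]) proved that about $2\kappa k\log(n/u)$ measurements give (1) with $a=1$, except with probability $u$. Here $\kappa$ is the sub-Gaussian variance proxy. It equals $1$ for Gaussian and $\pm1$ entries, but it can be arbitrarily large for bounded laws.

These results control the *mean* failure fraction over the ensemble. By Markov's inequality they bound the fraction for a typical matrix from above. They give no lower bound when $u$ is small, since a small mean may come entirely from rare matrices. Indeed, for large $m$ a typical Gaussian matrix has no failing pair, although the mean stays positive. The main task of this paper is to prove matching bounds for the sampled matrix itself.

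**Contributions:** Our main result (Theorem 4) replaces (2) by the sharp threshold

$$m_*=\frac{2}{a^2}\,k\log\frac nu .\tag{3}$$

It holds for every sub-Gaussian law and every failure fraction $u\le1/2$. With $(1+\epsilon)m_*$ measurements, all the conditions used in [1] hold on a fraction $1-u$ of the pairs, and both $\sqrt k$ losses disappear. With $(1-\epsilon)m_*$ measurements, more than a fraction $u$ violate (1). Theorem 5 gives the corresponding threshold for the noisy LASSO.

Theorem 3 shows that the failure fraction is asymptotic to its mean, even when the mean is polynomially small. For Gaussian entries this locates the threshold to within $o(k)$ measurements. Theorem 2 treats Gaussian entries with fixed $k$, where the constant is different.

**Note:** For $\kappa=1$, the sufficiency of (3) for condition (1) follows, in probability, from [8], [9], and we do not claim it as new. To our knowledge, the removal of $\kappa$ is new. So are the converse for small $u$ and Theorems 2 and 3, even for Gaussian entries.

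Our results are asymptotic, and bounded $k$ is treated only for Gaussian entries. The converses concern condition (1) and LASSO sign recovery. Noiseless $\ell_1$-minimization can succeed without (1), and its thresholds are studied in [10]–[12].

**Organization:** Section II collects the recovery conditions. Section III states the large deviation theorems, which are proved in the Appendix. Section IV derives the measurement rates, and Section V concludes.

**Notation:** The columns of $\Phi$ are $\phi_j$, the submatrix indexed by $S$ is $\Phi_S$, and $\dagger$ denotes the pseudoinverse. We put $L=\log(n/k)$, and $N=2^k\binom nk$ is the number of pairs. Parameters may depend on $n$ unless they are called fixed, and limits are taken as $n\to\infty$.

The symbols $\Pr$ and $\mathbb E$ refer to the draw of the matrix. The symbols $\mathsf P$ and $\mathsf E$ hold the matrix fixed, and refer to a uniform pair $(\beta,S)$ and an independent standard Gaussian vector $g\in\mathbb R^m$. Without noise, $\mathsf P$ simply counts pairs.

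An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every fixed $K$. By the Borel–Cantelli lemma, it then holds almost surely for all large $n$.

## II. Preliminaries

### A. CS recovery conditions

We take $\Phi=A/\sqrt m$, where the entries of $A$ are IID from a fixed law with

$$\mathbb EA_{11}=0,\qquad \mathbb EA_{11}^2=1,\qquad \psi(x):=\log\mathbb Ee^{xA_{11}}\le\kappa x^2/2\quad(x\in\mathbb R).\tag{4}$$

Necessarily $\kappa\ge1$. After rescaling, (4) covers every non-degenerate centered bounded law.

A signal $\alpha$ is estimated from measurements $y$ by **$\ell_1$-minimization**,

$$\min\|\tilde\alpha\|_1\quad\text{subject to}\quad\|y-\Phi\tilde\alpha\|_2\le\varrho,\tag{5}$$

where $\|y-\Phi\alpha\|_2\le\varrho$. When $y=\Phi\alpha+\sigma g$, we also consider the **LASSO** with $\lambda>0$,

$$\min\ \tfrac12\|y-\Phi\tilde\alpha\|_2^2+\lambda\|\tilde\alpha\|_1 .\tag{6}$$

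The LASSO *succeeds* if its minimizer is unique and has the support and signs of $\alpha$. Besides (1), three conditions on a pair are used in [1]:

- *invertibility:* $\sigma_{\min}(\Phi_S)\ge a_1$;
- *worst-case projections:* $\|\Phi_S^\dagger\phi_j\|_1\le a_3$ for all $j\notin S$;
- *invertibility projections:* $\|(\Phi_S^T\Phi_S)^{-1}\beta\|_\infty\le a_4$.

The result to be improved is the following. Our proofs do not use it.

**Theorem A, cf. [1, Theorems 2 and 3].** *Let the entries be Gaussian or bounded, let $n$ be large, and let $a_1<0.29$. Suppose that (2) holds with*

$$\mathrm{const}=\max\{4/(a_1a)^2,\ 2c_1/(0.29-a_1)^2\},$$

*where $c_1$ depends on the entry law. Then invertibility, (1) and worst-case projections hold on a fraction $1-5u$ of the pairs. Invertibility, (1) and invertibility projections hold on a fraction $1-4u$. Here $a_3$ and $a_4$ are of order $\sqrt k$.*

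In [1], the size of $a_3$ costs a factor $\sqrt k$ in the error of (5). The size of $a_4$ costs a factor $\sqrt k$ in the signal magnitudes required by (6).

For a set $B$ of columns, put $\delta_B=\|\Phi_B^T\Phi_B-\mathrm{Id}\|$, in the spectral norm. We use the following standard estimate.

**Theorem B, cf. [15, Theorem 4.6.1].** *There is a constant $C$, depending only on $\kappa$, such that for each $B$ and each $x\ge0$ with $|B|+x\le m$,*

$$\Pr\big\{\delta_B>C\sqrt{(|B|+x)/m}\big\}\le2e^{-x}.$$

### B. Failure fractions & U-statistics

Let $\tau=\sigma^2/\lambda^2$ for the LASSO, and let $\tau=0$ otherwise. Given a pair, define $T\in\mathbb R^n$ by

$$\begin{aligned}T_j&=\beta^T\Phi_S^\dagger\phi_j+\sqrt\tau\,\phi_j^T(\mathrm{Id}-\Phi_S\Phi_S^\dagger)g\qquad(j\notin S),\\ T_S&=\beta-(\Phi_S^T\Phi_S)^\dagger\beta+\sqrt\tau\,\Phi_S^\dagger g.\end{aligned}\tag{7}$$

Column $j$ is a *violator* on the event $E_j=\{j\notin S,\ |T_j|>a\}$. The **failure fraction** of $\Phi$ is

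$$F(a)=\mathsf P\Big(\bigcup_jE_j\Big).$$

For $\tau=0$, this is the fraction of pairs violating (1). In that case $(n-k)^{-1}\sum_j\mathsf P(E_j)$ is the U-statistic of [1], and we write $p(a)$ for its mean.

The next statement is the usual optimality condition for the LASSO [2], [3].

**Proposition 1.** *Let $\alpha$ have support $S$ and signs $\beta$. If $\Phi_S$ has full column rank, $\|T\|_\infty<1$ and $\min_{i\in S}|\alpha_i|\ge2\lambda$, then the LASSO succeeds. If $|T_j|>1$ for some $j\notin S$, then it fails.*

*Proof.* If $\Phi_S$ is rank deficient, the objective is locally affine along a null vector of $\Phi_S$, so a minimizer with support $S$ is not unique.

Otherwise, stationarity on $S$ forces a minimizer $\hat\alpha$ with pattern $(\beta,S)$ to satisfy $\hat\alpha_S=\alpha_S-\lambda\beta+\lambda T_S$. For this vector, $\phi_j^T(y-\Phi\hat\alpha)=\lambda T_j$ when $j\notin S$. Optimality therefore requires $|T_j|\le1$. Under the first set of hypotheses, $\hat\alpha_S$ has signs $\beta$ and these inequalities are strict, so $\hat\alpha$ is the unique minimizer. ∎

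For Gaussian entries and $\tau=0$, the means are classical. Put $z=a^2/k$. The variable $R=k/\beta^T(A_S^TA_S)^{-1}\beta$ has the $\chi^2_{m-k+1}$ law. Given $A_S$, the $T_j$ with $j\notin S$ are independent $\mathcal N(0,k/R)$. With $Q$ the standard Gaussian tail function, it follows that

$$\mathbb EF(a)=1-\mathbb E\big(1-2Q(\sqrt{zR})\big)^{n-k}.\tag{8}$$

Moreover, $T_j/\sqrt k$ has density proportional to $(1+x^2)^{-(m-k+2)/2}$. For fixed $a$ and $m/k\to\infty$, one integration by parts gives

$$p(a)\sim(\pi mz/2)^{-1/2}(1+z)^{-(m-k)/2}.\tag{9}$$

## III. Large deviation theorems: behavior of the sampled matrix

The relevant exponent is

$$I=\frac{a^2}{2(k/m+\tau)}.$$

The first theorem says that every column of the sampled matrix is a violator for a fraction of about $e^{-I}$ of the pairs. It also shows that two columns rarely violate together.

**Theorem 1.** *Fix $c,\gamma\in(0,1)$. Suppose that $k\to\infty$, $k=o(n)$, $k+I=o(m)$ and $I\ge c\log n$. Then the following hold w.o.p., for all $j\ne j'$.*

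1. *$\mathsf P\{|T_j|\ge a\}\le e^{-(1-\gamma)I}$, and $\mathsf P\{\max_i\delta_{S\cup\{i\}}>\gamma\}\le e^{-3I}$.*
2. *$\mathsf P(E_j\cap E_{j'})\le e^{-(2-\gamma)I}$.*
3. *If $I\le(1-c)kL$, then $\mathsf P(E_j)\ge e^{-(1+\gamma)I}$.*
4. *If $I\le(1-c)\log n$, then $F(a)\ge1-1/n$.*

The proof is in Appendix A. It replaces the indicator kernel of [1] by a product kernel, whose U-statistic is a moment generating function over the pairs. That statistic can be bounded on both sides.

The range in part 3 is the best possible for $\tau=0$. Since $k\to\infty$ and $L\to\infty$, we have

$$\log N\sim\log(2nN)\sim kL.\tag{10}$$

When $I\ge(1+c)kL$, part 1 gives $\mathsf P(E_j)<1/N$, and hence $\mathsf P(E_j)=0$.

For fixed $k$, the fluctuations of $\Phi_S^T\Phi_S$ change the exponent.

**Theorem 2.** *Let the entries be Gaussian and let $\tau=0$. Fix $k\ge1$ and $a\in(0,1]$, and put $z=a^2/k$. Suppose that $I/\log n\to x\in(0,\infty)$, and define*

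$$\mathcal E(x)=\max_{0\le\rho\le1}\Big[\frac xz\log(1+\rho z)-\rho\Big].$$

1. *If $\mathcal E(x)<k$, then $\log F(a)/\log n\to-\mathcal E(x)$ in probability. If also $x>1+z$, then $F(a)/((n-k)p(a))\to1$ in probability.*
2. *If $\mathcal E(x)>k$, then $F(a)=0$ with probability tending to one.*

The proof is in Appendix B. For $x\ge1+z$ the maximum is at $\rho=1$, and $\mathcal E(1+z)\le z/2\le1/2$. So for $u=n^{-b}$ with fixed $b\in[1/2,k]$, the threshold is

$$m\sim\frac{2\log(n/u)}{\log(1+a^2/k)}.$$

The case $b=k$ is the threshold for having no failing pair. The closest result we know in this regime is the sharp restricted isometry threshold of Dong, Jiang, Pham and Yao [13], which concerns extreme eigenvalues.

## IV. Sharp average-case recovery guarantees

### A. Counting the failing pairs

Under the hypotheses of Theorem 1(3), the union bound and the Cauchy–Schwarz inequality give, w.o.p.,

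$$ne^{-(1-\gamma)I}\ \ge\ F(a)\ \ge\ \frac{\big(\sum_j\mathsf P(E_j)\big)^2}{\sum_{j,j'}\mathsf P(E_j\cap E_{j'})}\ \ge\ \tfrac12e^{-3\gamma I}\min\{1,ne^{-I}\}.\tag{11}$$

We turn this into a threshold under the assumptions

$$k\to\infty,\qquad k=o(n),\qquad k+\log n=o(m),\qquad \frac1{2N}\le u\le\frac12.\tag{12}$$

The third assumption holds automatically when $m$ is at least a constant multiple of $k\log n$. We do not assume $m<n$.

**Proposition 2.** *Assume (12), and fix $a\in(0,1]$ and $\epsilon\in(0,1/2)$. The following hold w.o.p.*

1. *If $I\ge(1+\epsilon)\log(n/u)$, then $\mathsf P\{\|T\|_\infty\ge a\ \text{ or }\ \max_j\delta_{S\cup\{j\}}>\epsilon/2\}\le u/2$.*
2. *If $I\le(1-\epsilon)\log(n/u)$, then $F(a)>u$.*

*Proof.* Note that $I\le m/(2k)=o(m)$. For part 1, choose $\gamma\le\epsilon/2$ with $(1-\gamma)(1+\epsilon)>1$. Theorem 1(1) bounds the probability by $ne^{-(1-\gamma)I}+e^{-3I}$. This is $o(u)$, since $u\ge ne^{-I/(1+\epsilon)}$.

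For part 2, recall that $F$ is non-increasing and that Theorem 1 allows $a$ to depend on $n$. We may therefore raise $a$, if necessary, until $I\ge\frac12\log n$. The bounds $I\le(1-\epsilon)\log(n/u)$ and $I=o(m)$ persist.

If $I\le(1-\epsilon/2)\log n$, Theorem 1(4) applies. Otherwise $n<e^{I/(1-\epsilon/2)}$. Together with $u\le ne^{-I/(1-\epsilon)}$, this gives

$$u\le e^{-\epsilon I/2}\min\{1,ne^{-I}\}.$$

By (10), $I\le(1-\epsilon/2)kL$ for large $n$. Thus (11) applies, and $\gamma=\epsilon/12$ gives $F(a)>u$. ∎

The experiments in [1] suggest that the mean $(n-k)p(a)$ predicts failure much better than their deviation bound indicates. That bound has order $\sqrt{p(a)(k/n)L}$, which exceeds $p(a)$ throughout the useful range $p(a)<1/n$. The next theorem shows that the true deviation is smaller than the mean.

**Theorem 3.** *Let $\tau=0$, and fix $a\in(0,1]$ and $\epsilon\in(0,1)$. Suppose that $k\to\infty$, $k\le n^{1-\epsilon}$, and that $m/(k\log n)$ is bounded away from $0$ and $\infty$. Then*

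$$\mathbb E\,\Big|\frac{F(a)}{\mathbb EF(a)}-1\Big|\to0 .$$

*If also $I\ge(1+\epsilon)\log n$, then $\mathbb EF(a)\sim(n-k)p(a)$.*

*Proof.* Here $I$ has order $\log n$, so the w.o.p. bounds of Theorem 1 and (11) pass to expectations. Writing $M=ne^{-I}$ and $F=F(a)$, we obtain

$$np(a)=n^{o(1)}M,\qquad \mathbb EF\ge n^{-o(1)}\min\{1,M\},\qquad \mathbb E\sum_{j\ne j'}\mathsf P(E_j\cap E_{j'})\le n^{o(1)}M^2.$$

The last claim of the theorem follows from Bonferroni's inequality.

We turn to the first claim. If $M>n^{\epsilon/16}$, it follows from Theorem 1(4). It therefore suffices to prove

$$\mathbb E|F-\mathbb EF|\le n^{-\epsilon/8+o(1)}M.\tag{13}$$

We use Hoeffding's averaging over permutations [18], but with blocks much larger than $k$. Take $r=\lfloor n^{\epsilon/4}\rfloor$ disjoint blocks, each of $b=\lfloor n^{1-\epsilon/2}\rfloor$ columns, and call the remaining columns *outer*. Let $F'$ be the fraction of pairs with a violator, among the pairs whose support lies inside a block. Averaging $F'$ over all orderings of the columns gives $F$. Hence $\mathbb E|F-\mathbb EF|\le\mathbb E|F'-\mathbb EF'|$.

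Define $Z$ like $F'$, but counting only outer violators. Then $F'\ge Z$ and $\mathbb E(F'-Z)\le rb\,p(a)$, so

$$\mathbb E|F-\mathbb EF|\le2rb\,p(a)+\sqrt{\operatorname{Var}Z}.$$

Let $f_{ij}$ be the fraction of the pairs in block $i$ for which the outer column $j$ is a violator. Apply Theorem 1(1) to these $b+1$ columns, which is allowed because $k=o(b)$. This gives $\mathbb Ef_{ij}^2\le n^{o(1)}e^{-2I}$.

The blocks and the outer columns are independent. Omitting the contribution of block $i$ changes $Z$ by at most $r^{-1}\sum_jf_{ij}$. Omitting the outer column $j$ changes it by at most $r^{-1}\sum_if_{ij}$. The Efron–Stein inequality [19, Theorem 3.1] now yields

$$\operatorname{Var}Z\le(n^2/r+n)\,n^{o(1)}e^{-2I}.$$

This proves (13). ∎

**Remark 1.** For Gaussian entries, Theorem 3 says that the explicit formula (8) describes the sampled matrix. Take $k$ as in that theorem, $u=n^{-b}$ with $b>0$ fixed, and $\Lambda=\log(n/u)$. By (9), if $x$ is fixed and

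$$m=k+\frac{2\Lambda-\log(\pi\Lambda)+2x+o(1)}{\log(1+a^2/k)},$$

then $F(a)/u\to e^{-x}$ in probability. This locates the threshold to within $o(k)$ measurements.

For $a=1$, $x=0$ and large $k$, the ratio $m/(k\Lambda)$ is about $2-(\log(\pi\Lambda)-1)/\Lambda$. This lies between $1.77$ and $1.82$ for $10^5\le n/u\le10^7$. It suggests an explanation for the value $1.8$ fitted in [1], although our theorems do not certify those finite sizes.

### B. Sharp rate for $\ell_1$-recovery

We first bound the error of (5) without using the worst-case projections condition. The argument uses the weak restricted isometry idea of Candès and Plan [20].

**Proposition 3.** *Assume (12), $\tau=0$ and $m\ge2k\log n$, and fix $a\in(0,1)$. W.o.p., all but a fraction $e^{-3I}$ of the subsets $S$ have the following property. If $(\beta,S)$ satisfies (1) and $\operatorname{sgn}(\alpha_S)=\beta$, then every solution $\alpha^*$ of (5) obeys*

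$$\|\alpha^*-\alpha\|_1\le\frac{C}{1-a}\big(\|\alpha_{S^c}\|_1+\sqrt k\,\varrho\big),\tag{14}$$

*where $C$ depends only on $\kappa$.*

*Proof.* By Theorem B, there is $c_0\in(0,1)$, depending only on $\kappa$, such that $\Pr\{\delta_{S\cup B}>1/2\}\le2e^{-c_0m}$ whenever $|B|\le k$ and $n$ is large. Put $b=\lfloor c_0k\rfloor$. There are at most $n^b\le e^{c_0m/2}$ sets $B$ of size $b$. Since $I+\log n=o(m)$, Markov's inequality shows that, w.o.p., all but a fraction $e^{-3I}$ of the subsets $S$ satisfy $\delta_{S\cup B}\le1/2$ for every such $B$. Fix one of these subsets.

Put $h=\alpha^*-\alpha$, so that $\|\Phi h\|_2\le2\varrho$. Optimality gives $\|h_{S^c}\|_1\le|\beta^Th_S|+2\|\alpha_{S^c}\|_1$. Since $h_S=\Phi_S^\dagger(\Phi h-\Phi_{S^c}h_{S^c})$, condition (1) gives $|\beta^Th_S|\le2\sqrt{2k}\,\varrho+a\|h_{S^c}\|_1$. Therefore

$$(1-a)\|h_{S^c}\|_1\le2\|\alpha_{S^c}\|_1+2\sqrt{2k}\,\varrho.$$

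Split $S^c$ into groups $B_1,B_2,\dots$ of size $b$, the last possibly smaller, in decreasing order of $|h_i|$. Then $\sum_{i\ge2}\|h_{B_i}\|_2\le\|h_{S^c}\|_1/\sqrt b$, and so

$$\|h_S\|_2/\sqrt2\le\|\Phi_{S\cup B_1}h_{S\cup B_1}\|_2\le2\varrho+\sqrt{3/(2b)}\,\|h_{S^c}\|_1.$$

Now use $\|h_S\|_1\le\sqrt k\,\|h_S\|_2$ and $k/b\le2/c_0$. ∎

These estimates combine to give our main theorem.

**Theorem 4.** *Let the entries satisfy (4), and assume (12). Fix $a\in(0,1]$ and $\epsilon\in(0,1/2)$, and put $m_*=2a^{-2}k\log(n/u)$. The following hold w.o.p., and hence almost surely for all large $n$.*

1. *If $m\ge(1+\epsilon)m_*$, then at least a fraction $1-u$ of the pairs satisfy (1) and all three conditions of Section II-A, with*
$$a_1=1-\epsilon,\qquad a_3=\epsilon\sqrt k,\qquad a_4=1+a.$$
*If $a<1$, these pairs also satisfy the error bound (14).*
2. *If $m\le(1-\epsilon)m_*$, then more than a fraction $u$ of the pairs violate (1).*

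*Proof.* With $\tau=0$ we have $I=(m/m_*)\log(n/u)$. Part 2 is then Proposition 2(2).

For part 1, discard the exceptional pairs of Propositions 2(1) and 3. Their total fraction is at most $u/2+e^{-3I}\le u$. Each remaining pair satisfies (1), and has $\delta_{S\cup\{j\}}\le\epsilon/2$ for all $j$. Hence $\sigma_{\min}(\Phi_S)\ge1-\epsilon$ and, for $j\notin S$,

$$\|\Phi_S^\dagger\phi_j\|_1\le\sqrt k\,\frac{\epsilon/2}{1-\epsilon/2}\le\epsilon\sqrt k.$$

Finally, $(\Phi_S^T\Phi_S)^{-1}\beta=\beta-T_S$ has sup-norm at most $1+a$. ∎

Two consequences are worth recording. First, the best constant in (2) is $2/a^2$, whatever the entry law. The improvement conjectured in [1] therefore holds, but the value $1.8$ cannot be a limiting constant for condition (1).

Second, take $u=1/(2N)$. Then $F(a)\le u$ means that no pair fails, that is,

$$\max_{|S|=k}\ \max_{j\notin S}\|\Phi_S^\dagger\phi_j\|_1\le a.$$

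By (10), the sharp threshold for this event is $2a^{-2}k^2\log(n/k)$. In particular, Tropp's exact recovery condition [14] begins to hold on all supports at $m\sim2k^2\log(n/k)$.

### C. Sharp rate for the LASSO

The value $a_4=1+a$ already removes the factor $\sqrt k$ from the magnitude requirement in [1]. This restores the order $\sigma\sqrt{\log n}$ of [4], now at the sharp measurement rate. Treating the pair and the noise together gives a threshold for the estimator itself.

**Theorem 5.** *Let the entries satisfy (4), assume (12), and fix $\epsilon\in(0,1/2)$. Put*

$$\Gamma=2\Big(\frac km+\frac{\sigma^2}{\lambda^2}\Big)\log\frac nu.$$

*W.o.p., the sampled matrix has the following properties.*

1. *If $\Gamma\le1-\epsilon$, then with $\mathsf P$-probability at least $1-u$, the LASSO succeeds for every signal with pattern $(\beta,S)$ and $\min_{i\in S}|\alpha_i|\ge2\lambda$.*
2. *If $\Gamma\ge1+\epsilon$, then with $\mathsf P$-probability greater than $u$, the LASSO fails for every signal with pattern $(\beta,S)$, whatever its magnitudes.*

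*Proof.* For $a=1$ we have $I=\Gamma^{-1}\log(n/u)$. Apply Proposition 2 with $\epsilon/2$ in place of $\epsilon$, and then apply Proposition 1. ∎

For example, take $\lambda=\sigma\sqrt{2\log(n/u)/\vartheta}$ with $\sigma>0$ and fixed $\vartheta\in(0,1)$. The threshold is then $m\sim2k\log(n/u)/(1-\vartheta)$. For Gaussian entries and constant $u$, this agrees with [3].

## V. Conclusion

The rate $k\log(n/u)$ of Lim and Stojanovic is both necessary and sufficient for their recovery conditions, over the whole range of failure fractions. For growing $k$, its constant is $2/a^2$ for every sub-Gaussian law, and neither $\sqrt k$ loss is needed. A single formula thus joins the average-case threshold $2k\log n$ to the worst-case threshold $2k^2\log(n/k)$.

We have not determined the rate for non-Gaussian entries with bounded $k$, nor how far Theorem 3 extends beyond polynomially small fractions. Explicit error terms for small system sizes would also be useful.

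## Appendix

### A. Proof of Theorem 1

Put $s=k/m+\tau$, so that $a^2=2sI$. We use throughout that

$$2kI/m\le a^2,\qquad2\tau I\le a^2,\qquad\log n=O(I)=o(m).\tag{15}$$

It suffices to treat small $\gamma$, and to obtain $O(\gamma)$ in place of $\gamma$ in the exponents.

**Step 1: Linearization.** For every $j$, define

$$Y_j=\frac1a\,\phi_j^T\Big(\sum_{i\in S\setminus\{j\}}\beta_i\phi_i+\sqrt\tau\,g\Big).$$

Let $\mathcal B$ be the event that $\delta_{S\cup\{j\}}>\gamma$ or $|T_j/a-Y_j|>\gamma$ for some $j$. We claim that

$$\mathbb E\,\mathsf P(\mathcal B)=O(e^{-KI})\quad\text{for every fixed }K.\tag{16}$$

Markov's inequality then gives $\mathsf P(\mathcal B)\le e^{-3I}$ w.o.p.

Since $n\le e^{I/c}$ and $K$ is arbitrary, it is enough to treat one $j$. By Theorem B, outside an event of probability $4e^{-KI}$,

$$\delta_{S\cup\{j\}}\le\Delta:=C_K\sqrt{(k+I)/m}=o(1),\qquad\big|\|\phi_j\|_2^2-1\big|\le C_K\sqrt{I/m}=o(a).$$

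The last equality uses (15) and $k\to\infty$.

Put $G=\Phi_S^T\Phi_S$. Let $h$ be the restriction to $S$ of the $j$th column of $\Phi^T\Phi-\mathrm{Id}$, so that $\|h\|_2\le\Delta$. Both lines of (7) can be written as

$$T_j=h^TG^{-1}\beta+\sqrt\tau\,(\phi_j^Tg-h^T\Phi_S^\dagger g).$$

It follows that

$$T_j-aY_j=h^T(G^{-1}-\mathrm{Id})\beta-\sqrt\tau\,h^T\Phi_S^\dagger g+\mathbf 1_{\{j\in S\}}\beta_j(\|\phi_j\|_2^2-1).$$

The third term is $o(a)$. The second is Gaussian with variance at most $2\tau\Delta^2$. Outside probability $2e^{-KI}$, it is $O(\Delta\sqrt{\tau I})=o(a)$.

In the first term, the coefficient vector of $\beta$ has norm at most $2\Delta^2$. By the Cauchy–Schwarz and Hoeffding inequalities, the term has size at most $2\Delta^2\sqrt{\min\{k,2KI\}}$ outside probability $2e^{-KI}$. Since $(k+I)\min\{k,I\}\le2kI$, this is $O(\Delta\sqrt{kI/m})=o(a)$. This proves (16).

**Step 2: Two lemmas.** The first lemma is the reason that $\kappa$ does not enter the rate.

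**Lemma 1.** *Let $\zeta_1,\dots,\zeta_m$ be IID with mean $0$, variance $1$ and variance proxy at most $\kappa$. Their law may depend on $n$. If $\varepsilon\to0$, then w.o.p.*

$$\sum_{r=1}^m\psi(\varepsilon\zeta_r)=(1+o(1))\,m\varepsilon^2/2.$$

*Proof.* We have $0\le\psi(x)\le\kappa x^2/2$. Together with Taylor's theorem on $[-1,1]$, this gives $|\psi(x)-x^2/2|\le C|x|^3$ for all $x$. So the variables $\psi(\varepsilon\zeta_r)/\varepsilon^2$ are uniformly sub-exponential, with mean $1/2+O(|\varepsilon|)$. By Bernstein's inequality and $\log n=o(m)$, their average is w.o.p. within $(m^{-1}\log n)^{1/3}$ of that mean. ∎

The second lemma is the usual tilting argument behind the Gärtner–Ellis theorem [21].

**Lemma 2.** *Fix $y,\gamma>0$. Let $Y$ be a random variable, with probability $P$ and expectation $E$, such that*

$$|\log Ee^{2\theta IY}-\theta^2I|\le\gamma^2I/4\quad\text{for }\theta\in\{y,\ y+\gamma,\ y+2\gamma\}.$$

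*If $I$ is large enough in terms of $\gamma$, then $P\{Y>y\}\ge e^{-(y+2\gamma)^2I}$.*

*Proof.* Put $\theta=y+\gamma$. On $\{Y\le y\}$ we have $e^{2\theta IY}\le e^{2\gamma Iy}e^{2yIY}$. On $\{Y>\theta+\gamma\}$ we have $e^{2\theta IY}\le e^{-2\gamma I(\theta+\gamma)}e^{2(\theta+\gamma)IY}$. Each of these events therefore contributes at most $e^{(\theta^2-3\gamma^2/4)I}$ to $Ee^{2\theta IY}$.

The whole expectation is at least $e^{(\theta^2-\gamma^2/4)I}$. For large $I$, the event $\{y<Y\le\theta+\gamma\}$ thus contributes at least $e^{(\theta^2-\gamma^2)I}$. Dividing by $e^{2\theta(\theta+\gamma)I}$ gives the claim. ∎

**Step 3: A product-kernel U-statistic.** For $B=\{j\}$, put $Y_B=Y_j$ and $w=\phi_j$. For $B=\{j,j'\}$, put $Y_B=Y_j\pm Y_{j'}$ and $w=\phi_j\pm\phi_{j'}$, with either sign. Define

$$M_B(\theta)=\mathsf E\big[e^{2\theta IY_B}\,\big|\,S\cap B=\emptyset\big].$$

**Proposition 4.** *Fix $\theta,\gamma>0$. W.o.p., $\log M_B(\theta)\le(|B|\theta^2+\gamma)I$ for all such $B$. If $\limsup\theta^2I/(kL)<1$, then w.o.p. also $\log M_{\{j\}}(\theta)\ge(\theta^2-\gamma)I$ for all $j$.*

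*Proof.* There are $O(n^2)$ choices of $B$ and the sign, so it suffices to treat one. With $A_i$ the $i$th column of $A$, put

$$t=\frac{2\theta I}{a\sqrt m},\qquad v=\frac{|B|t^2}2=\frac{|B|\theta^2I}{ms}\le\frac{|B|\theta^2I}k,\qquad\xi_i=A_i^Tw\quad(i\notin B).$$

Averaging over the signs and the noise gives

$$M_B(\theta)=e^{\theta^2I\|w\|_2^2\tau/s}\,U,\qquad U=\binom{n-|B|}k^{-1}\sum_{S\cap B=\emptyset}\ \prod_{i\in S}\cosh(t\xi_i).\tag{17}$$

By Theorem B, $\|w\|_2^2=|B|+o(1)$ w.o.p. Also $kv+|B|\theta^2I\tau/s=|B|\theta^2I$. It therefore suffices to compare $\log U$ with $kv$, up to an error $O(\gamma I)$.

Condition on $w$, so that the $\xi_i$ are IID. For each fixed $b>0$, Lemma 1 with $\varepsilon=\pm b\sqrt{2v/m}$ shows that, w.o.p.,

$$\mathbb E[\cosh(bt\xi_i)\mid w]=e^{(1+o(1))b^2v}.\tag{18}$$

Fix a vector $w$ satisfying the norm estimate, and satisfying (18) for the finitely many $b$ used below. Write $\cosh(t\xi_i)=1+\omega V_i$, where $V_i\ge0$ has conditional mean $1$. Then $1+\omega=e^{(1+o(1))v}$. For fixed $b\ge1$, we claim that

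$$\mathbb E[V_i^b\mid w]\le C_b\,e^{(b^2-b+o(1))v}.\tag{19}$$

If $t\ge1$, this follows from (18), because $\cosh^bx\le\cosh bx$ and $\omega\ge(1+\omega)/4$. If $t<1$, then $\omega\ge t^2/4$ and $\cosh(t\xi_i)-1\le t^2\cosh\xi_i$. Thus $V_i\le4\cosh\xi_i$, and these moments are bounded by (4). This proves (19).

*Upper bound.* Fix $K\ge1$. We have $\mathbb E[U\mid w]=(1+\omega)^k$. If $\gamma I\ge K\log n$, Markov's inequality gives $U\le(1+\omega)^ke^{\gamma I}$ outside probability $n^{-K}$.

If instead $\gamma I<K\log n$, then $v=o(\log n)$, because $k\to\infty$. The moments in (19) are then $n^{o(1)}$. The Marcinkiewicz–Zygmund inequality with $b=4K$ shows that the average $\bar V$ of the $V_i$ is at most $1+\gamma$, outside probability $n^{-2K+o(1)}$. Maclaurin's and Bernoulli's inequalities then give

$$U\le(1+\omega\bar V)^k\le(1+\omega)^{(1+\gamma)k}.$$

In both cases $\log U\le kv+O(\gamma I)$, with an implied constant depending only on $\theta$.

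*Lower bound.* Here $|B|=1$, and $v\le(1-3\eta)L$ for some fixed $\eta\in(0,1/3)$ and all large $n$. As for the random energy model [16], we truncate the weights. Put $H=(n/k)^{1-\eta}$. By (19),

$$\mathbb E[(V_i-H)_+\mid w]\le H^{-\eta}\,\mathbb E[V_i^{1+\eta}\mid w]\le C\,e^{\eta L[(1+\eta)(1-3\eta)-(1-\eta)+o(1)]}\to0.$$

So the independent variables $\min\{V_i,H\}\in[0,H]$ have mean $1-o(1)$. By Chernoff's bound, their sum is at least $(1-\gamma)n$ outside probability $e^{-c'\gamma^2n/H}$, for an absolute constant $c'>0$. This holds w.o.p., because $n/H\ge n^\eta$.

Removing at most $k$ indices reduces that sum by at most $kH=o(n)$. Hence, after any such removal, the remaining $V_i$ have average at least $1-2\gamma$.

Now draw the elements of $S$ one at a time. Whatever the earlier draws were, the next factor in (17) has conditional mean at least $1+(1-2\gamma)\omega$. Therefore

$$U\ge\big(1+(1-2\gamma)\omega\big)^k\ge(1+\omega)^{(1-2\gamma)k},$$

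and $\log U\ge kv-O(\gamma I)$. ∎

**Step 4: The four claims.** Given $j\in S$, the moment generating function of $Y_j$ is (17) with $k-1$ factors. It is at most $M_{\{j\}}(\theta)$, since every factor is at least $1$. The variables $Y_B$ are also symmetric. Markov's inequality and Proposition 4 with $\theta=1$ thus give, w.o.p.,

$$\mathsf P\{|Y_j|\ge1-\gamma\}\le2e^{-(1-3\gamma)I},$$

$$\mathsf P\{j,j'\notin S,\ |Y_j|\ge1-\gamma,\ |Y_{j'}|\ge1-\gamma\}\le4e^{-(2-5\gamma)I}.$$

Together with $\mathsf P(\mathcal B)\le e^{-3I}$, these prove parts 1 and 2.

For the remaining parts, take $\gamma$ so small that $(1+3\gamma)^2(1-c)<1$. Under the hypothesis of part 3, Proposition 4 with tolerance $\gamma^2/4$ verifies the assumption of Lemma 2, with $y=1+\gamma$ and conditionally on $j\notin S$. Hence, w.o.p.,

$$\mathsf P(E_j)\ge(1-k/n)\,e^{-(1+3\gamma)^2I}-e^{-3I}.$$

This proves part 3.

For part 4, fix a pair and write $\Phi_S\beta+\sqrt\tau\,g=\sqrt s\,\zeta$. The coordinates of $\zeta$ satisfy the assumptions of Lemma 1. Given $\zeta$, the $Y_j$ with $j\notin S$ are IID, and w.o.p.

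$$\log\mathbb E[e^{2\theta IY_j}\mid\zeta]=\sum_r\psi\big(\theta\sqrt{2I/m}\,\zeta_r\big)=(1+o(1))\theta^2I.$$

By Lemma 2, each $Y_j$ then exceeds $1+\gamma$ with conditional probability at least $n^{-1+c''}$, for some fixed $c''>0$. The conditional probability that none does is at most $\exp(-n^{c''}/2)$. With (16), we obtain $\mathbb E(1-F(a))=O(n^{-K})$ for every $K$. Markov's inequality finishes the proof. ∎

### B. Proof of Theorem 2

Write $F=F(a)$, and recall that $mz/2\sim x\log n$.

**Upper bound.** We use Gallager's device [17]. For $0\le\rho\le1$, formula (8) gives

$$\mathbb EF\le\mathbb E\min\{1,ne^{-zR/2}\}\le n^\rho\,\mathbb Ee^{-\rho zR/2}=n^\rho(1+\rho z)^{-(m-k+1)/2}.$$

Thus $\mathbb EF\le n^{-\mathcal E(x)+o(1)}$. Markov's inequality gives the upper bound in part 1. It also gives part 2, because $NF$ is an integer and $N=O(n^k)$.

**Lower bound for $x\le1+z$.** Here $\mathcal E(x)=0$ if $x\le1$, and otherwise $\mathcal E(x)=(x\log x-x+1)/z\le1/2$. Fix a small $\gamma>0$, and call a pair *weak* if $zR/2\le(1-\gamma)\log n$. By Cramér's theorem for $\chi^2$ variables, a given pair is weak with probability $n^{-\mathcal E(x)+O(\gamma)+o(1)}$, which is much larger than $1/n$.

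The fraction of weak pairs is a U-statistic of order $k$ with a kernel in $[0,1]$. Its variance is at most $k/n$ times its mean [22], so it is asymptotic to its mean in probability. The expected number of weak pairs with no violator is at most $N\exp(-n^{\gamma+o(1)})$, which tends to $0$. Letting $\gamma\to0$ gives the lower bound.

**Lower bound for $x>1+z$.** We first identify the typical way in which a violation occurs. For a triple $(\beta,S,j)$ with $j\notin S$, put $W=[A_S\operatorname{diag}(\beta),\,A_j]$ and $\hat\Sigma=W^TW/m$. Then $T_j=\mathbf 1^T\hat\Sigma_{SS}^{-1}\hat\Sigma_{Sj}$. By Cramér's theorem [21], $\hat\Sigma$ satisfies a large deviation principle with speed $m$ and good rate function

$$J(\Sigma)=\tfrac12\big(\operatorname{tr}(\Sigma-\mathrm{Id})-\log\det\Sigma\big)$$

on positive definite matrices, with $J=\infty$ elsewhere.

Put $w=\Sigma_{SS}^{-1}\Sigma_{Sj}$ and $\varsigma=\Sigma_{jj}-w^T\Sigma_{SS}w$. Then

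$$2J(\Sigma)=\operatorname{tr}\big(\Sigma_{SS}(\mathrm{Id}+ww^T)\big)-k-\log\det\Sigma_{SS}+\varsigma-1-\log\varsigma.$$

For given $w$, the minimum is $\log(1+\|w\|_2^2)$, attained only at $\varsigma=1$ and $\Sigma_{SS}=(\mathrm{Id}+ww^T)^{-1}$. Under the constraint $\mathbf 1^Tw\ge a$, the function $J$ therefore has a unique minimizer $\Sigma^*$, with $w=(a/k)\mathbf 1$ and value $D=\frac12\log(1+z)$. With $q=z/(1+z)$, this minimizer is

$$\Sigma^*_{SS}=\mathrm{Id}-\frac qk\mathbf 1\mathbf 1^T,\qquad\Sigma^*_{Sj}=\frac{(1-q)a}k\mathbf 1,\qquad\Sigma^*_{jj}=1+q.$$

Call the triple *typical* if $T_j>a$ and $\|\hat\Sigma-\Sigma^*\|\le\gamma$. The large deviation principle gives $p(a)=e^{-mD+o(m)}$. Since the minimizer is unique, a triple is typical with probability $(1-o(1))p(a)/2$.

Next we check that no subset of the columns carries more than its share of the cost $D$. This is the analogue of the balance condition for subgraph counts [23]. For $B\subseteq S\cup\{j\}$, put $D_B=J(\Sigma^*_{BB})$. We claim that

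$$D_B\le\frac{|B|}{k+1}\,D.\tag{20}$$

If $|B\cap S|=\rho k$, direct calculation gives

$$2D_B=\begin{cases}-\rho q-\log(1-\rho q),&j\notin B,\\(1-\rho)q-\log(1+q-2\rho q),&j\in B.\end{cases}$$

Both expressions are convex in $\rho$, while the right side of (20) is affine in $\rho$. So it suffices to check $\rho=0$ and $\rho=1$. The cases $B=\emptyset$ and $B=S\cup\{j\}$ are equalities. For $B=S$ we have $2D_S=2D-q$, and (20) follows from $2D\le z\le(k+1)q$. For $B=\{j\}$, the inequalities $q\le1/(k+1)$ and $q\le2D$ give $2D_B\le q^2/2\le2D/(k+1)$. This proves (20).

Consider the likelihood ratio of IID $\mathcal N(0,\Sigma^*)$ rows against standard Gaussian rows. On a typical triple it equals $e^{mD+O(\gamma m)}$, and its marginal on the columns in $B$ equals $e^{mD_B+O(\gamma m)}$. The quotient of the two has conditional mean $1$ given those columns. Hence

$$\Pr\{\text{typical}\mid W_B\}\le e^{-m(D-D_B)+O(\gamma m)}.\tag{21}$$

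Let $X(\beta,S)$ count the columns $j$ for which $(\beta,S,j)$ or $(-\beta,S,j)$ is typical. Then $\mathbb E\,\mathsf EX\sim(n-k)p(a)$. Triples on disjoint sets of columns are independent. Given one triple, a fraction $O(n^{-|B|})$ of all triples have their shared columns in a prescribed set $B$ of positions. By (21),

$$\frac{\operatorname{Var}(\mathsf EX)}{(\mathbb E\,\mathsf EX)^2}\le\sum_{B\ne\emptyset}O(n^{-|B|})\,e^{mD_B+O(\gamma m)+o(m)}.$$

The hypothesis $\mathcal E(x)<k$ says that $\lim mD/\log n<k+1$. By (20), the sum tends to zero when $\gamma$ is small. Thus $\mathsf EX\sim(n-k)p(a)$ in probability.

Finally, we pass from triples to pairs. Apply (21) with $B=S$, where $D-D_S=q/2$. This gives

$$\mathbb E\,\mathsf E[X(X-1)]\le np(a)\cdot2n\,e^{-mq/2+O(\gamma m)}=o(np(a))$$

for small $\gamma$, because $mq/2\sim\frac{x}{1+z}\log n$ and $x>1+z$.

Since $F\ge\mathsf EX-\mathsf E[X(X-1)]$, the ratio $F/((n-k)p(a))$ is at least $1-o(1)$ with probability tending to one. The ratio is non-negative and has mean at most $1$, so it tends to $1$ in probability. As $(n-k)p(a)=n^{-\mathcal E(x)+o(1)}$, the proof is complete. ∎
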